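# Output Feedback Under Spatially Correlated Multiplicative Input Noise: Exact Mean-Square Stabilizability Under a Rank Condition, and the Need for Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stabilization of a strictly proper, observable, discrete-time linear time-invariant plant whose input channels carry spatially correlated multiplicative noise. Only an upper bound on the noise covariance is known, and the controller may be any causal function of the outputs. We give a linear matrix inequality (LMI) that is necessary for stabilizability of every such plant, and prove it sufficient under a rank condition. This condition holds for every covariance if the first nonzero Markov vectors of the input channels are independent, for every plant if the covariance has rank one, and for generic plants with at least as many outputs as the rank of the covariance. The finite zeros of the plant do not enter the LMI. The stabilizing controller is periodic and nonlinear: it uses a small pilot signal to decode the noise from the outputs. On a family of single-output plants with a common noise, it tolerates a variance that exceeds the limit of all linear time-varying controllers by a factor exponential in the plant order. Without the rank condition the LMI need not be sufficient, and deciding stabilizability is NP-hard.

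## 1 Introduction

When a controller reaches its actuators through a network, fading and packet losses act as random gains on the control signal [2]. The basic question is how much of this multiplicative noise an unstable plant can tolerate. For a given linear time-invariant (LTI) loop, mean-square stability is decided by a spectral radius. This was shown in [3] for uncorrelated channels, and in [4] and [1] for correlated ones. Stabilizability by state feedback reduces to an LMI [8].

Much less is known about stabilizability by output feedback. For uncorrelated channels and LTI controllers, Qi, Chen, Su and Fu [5] solved the problem for scalar plants and for minimum phase multivariable plants with input delays. Su et al. [6] admitted nonminimum phase zeros that are each attached to one input. Li, Lu and Su [7] extended both results to channels that have memory but are mutually independent. For spatially correlated channels, Chen, Ding, Peng, Qi and Chen [1] treated first-order and two-agent examples. They named a condition for general plants as their goal and left it open. None of these conditions bounds what a time-varying or nonlinear controller can do. That can be strictly more, as Ding, Peres, Ranade and Zhai [10] showed for a scalar plant with a noisy sensor.

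This paper treats correlated noise on the input channels of a multivariable plant, and allows all causal controllers. There are three results.

1. **An exact condition (Theorem 1).** One LMI is necessary for every strictly proper observable plant. Under a rank condition it is also sufficient, and one controller then serves every noise law with the given covariance bound. The LMI splits the covariance into Schur complements, ordered by the delays with which the channels reach the output. No assumption is made on poles or finite zeros.
2. **Correlation makes nonlinear control necessary (Theorem 2).** If the channels are uncorrelated and the rank condition holds in the form stated in Corollary 1, linear periodic controllers attain the limit. Under a common noise they can miss it exponentially. For a family of single-output plants, the limit is set by the largest pole, while linear controllers are limited by the product of the poles.
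3. **The rank condition cannot be dropped (Theorem 3).** Without it, it is NP-hard to distinguish plants stabilized by a static gain from plants stabilized by no causal controller. This holds with one unstable pole and independent noises.

The results concern input noise only. The configuration in [1] with simultaneous multiplicative and divisive noise is not covered.

Several ingredients have precedents. Periodic control has been used against nonminimum phase zeros in [12], and under signal-to-noise constraints in [13]. Adding an input in order to detect the fate of a control packet appears in [14]. Our estimator is an unknown-input observer in the sense of [15], with a gain that depends on past controls. Predictor feedback under multiplicative noise and delay is developed in [9], and side information about an actuator gain is studied for scalar plants in [11]. The reduction in Theorem 3 is modelled on the maximum feasible subsystem problem [16].

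The notation is as follows. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|v\|=(\mathbb E|v|^2)^{1/2}$ for a random vector. Inequalities between symmetric matrices are in the Loewner order. The symbols $\circ$ and $M^+$ denote the Hadamard product and the pseudoinverse. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $\mathrm e$ is Euler's number.

## 2 Problem Formulation and Preliminaries

### 2.1 Plant and Correlated Uncertainty

We consider the system
$$
x(k+1)=Ax(k)+B\big(I+\Delta(k)\big)u(k)+d(k),\qquad y(k)=Cx(k)+\nu(k), \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$ and $\Delta(k)=\operatorname{diag}(\eta(k))$. The signals $d$ and $\nu$ are additive disturbances. A nonzero matrix $\Pi\ge0$ is given.

**Assumption 1.** The pair $(A,C)$ is observable, and no column $b_i$ of $B$ is zero.

Every minimal realization of a strictly proper transfer matrix with no zero column satisfies this assumption. The *delay* and the *first Markov vector* of channel $i$ are
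$$
\tau_i=\min\{t\ge1: CA^{t-1}b_i\neq0\}\le n,\qquad h_i=CA^{\tau_i-1}b_i .
$$
We number the channels so that $\tau_1\le\dots\le\tau_m$.

**Assumption 2.** There is a filtration $(\mathcal G_k)$ such that $x(0)$ is $\mathcal G_0$-measurable, $\nu(k)$ is $\mathcal G_k$-measurable, and $\eta(k)$, $d(k)$ are $\mathcal G_{k+1}$-measurable. All are square integrable, and
$$
\mathbb E[\eta(k)\mid\mathcal G_k]=0,\qquad \mathbb E[\eta(k)\eta(k)^\top\mid\mathcal G_k]\le\Pi. \tag{2}
$$

By *Gaussian noise* we mean the special case in which the $\eta(k)$ are i.i.d. $N(0,\Pi)$ and independent of the other data.

### 2.2 Mean-Square Stabilizability

A *causal controller* chooses $u(k)$ as a measurable function of $y(0),\dots,y(k)$ and of an independent random seed, with $\|u(k)\|<\infty$. It does not observe $\Delta$. It is *linear* if $u(k)=\sum_{t\le k}K(k,t)y(t)$ with deterministic matrices $K(k,t)$.

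**Definition 1.** A controller is *mean-square stabilizing* for a given noise if, with $d=\nu=0$, we have $\|x(k)\|\to0$ for every deterministic $x(0)$. It is *robustly stabilizing* if there are $c>0$ and $\lambda<1$ such that, for all signals obeying Assumption 2,
$$
\|x(k)\|+\|u(k)\|\le c\lambda^k\|x(0)\|+c\sup_t\big(\|d(t)\|+\|\nu(t)\|\big). \tag{3}
$$

### 2.3 Splitting the Noise by Delay

Let $r=\operatorname{rank}\Pi$, and let $\Pi=LL^\top$ be the Cholesky factorization in echelon form. Thus $L=[\ell_1,\dots,\ell_r]$, the first nonzero entry of $\ell_j$ is in row $i_j$, and $i_1<\dots<i_r$. Put
$$
\kappa_j=\tau_{i_j},\qquad B_j=B\operatorname{diag}(\ell_j),\qquad D_j=A^{\kappa_j-1}B_j,\qquad \Pi_\tau=\sum_{j:\,\kappa_j=\tau}\ell_j\ell_j^\top .
$$
Then $\Pi=\sum_\tau\Pi_\tau$. For Gaussian noise, $\Pi_\tau$ is the decrease in the conditional covariance of $\eta$ when the channels of delay $\tau$ are revealed after all faster ones. It is therefore a difference of two Schur complements of $\Pi$.

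By (2), $\eta(k)$ lies in the range of $L$ almost surely. The vector $\xi(k)=L^+\eta(k)$ has conditional mean zero and conditional covariance at most $I$, and
$$
B\Delta(k)u(k)=\sum_{j=1}^rB_ju(k)\xi_j(k).
$$
In particular,
$$
\|v\,\xi_j(t)\|\le\|v\|\quad\text{for every $\mathcal G_t$-measurable } v. \tag{4}
$$

Define the *visible state* by $\bar x(0)=x(0)$ and
$$
\bar x(k+1)=A\bar x(k)+Bu(k)+\sum_{j}D_ju(k+1-\kappa_j)\,\xi_j(k+1-\kappa_j)+d(k). \tag{5}
$$
Here and below, noise terms with a negative time argument are omitted.

**Lemma 1.** *For all $k\ge0$,*
$$
x(k)-\bar x(k)=\sum_j\ \sum_{k-\kappa_j<t<k}A^{k-1-t}B_ju(t)\xi_j(t),\qquad Cx(k)=C\bar x(k). \tag{6}
$$

*Proof.* The term $A^{k-1-t}B_ju(t)\xi_j(t)$ occurs in $x(k)$ for all $t<k$, and in $\bar x(k)$ exactly for $t\le k-\kappa_j$. All other terms agree. The vector $\ell_j$ is supported on channels of delay at least $\kappa_j$. Hence $CA^sB_j=0$ for $s\le\kappa_j-2$, and $C$ annihilates the difference. ∎

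For $w_1,\dots,w_n\in\mathbb R^m$, let
$$
\Gamma(w_1,\dots,w_n)=[D_1w_{\kappa_1},\dots,D_rw_{\kappa_r}],\qquad q=\max_{w_1,\dots,w_n}\operatorname{rank}\Gamma(w_1,\dots,w_n).
$$
The noise term in (5) lies in the range of $\Gamma(u(k),\dots,u(k+1-n))$. We have $q\ge1$, because $CD_1e_{i_1}\ne0$. The following condition says that for some input direction the output loses none of this noise.

**Rank condition (R).** There is $u^*\in\mathbb R^m$ with $\operatorname{rank}\,[CD_1u^*,\dots,CD_ru^*]=q$.

Both ranks take their largest values off proper algebraic sets. So (R) can be tested by evaluating them at random points.

**Proposition 1.** *Condition (R) holds in each of the following cases.*

*(i) The vectors $h_{i_1},\dots,h_{i_r}$ are linearly independent. This covers every $\Pi$ if $h_1,\dots,h_m$ are independent, and every plant if $r=1$.*

*(ii) $\operatorname{rank}CB=\operatorname{rank}B$. This covers state feedback.*

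*In particular, (R) holds for generic $(B,C)$ when $l\ge r$.*

*Proof.* In case (i), take $u^*=\sum_je_{i_j}$. Then $CD_ju^*$ is a combination of the vectors $h_{i_{j'}}$ with $j'\ge j$, and the coefficient of $h_{i_j}$ is nonzero. The rank is therefore $r$, and $q\le r$. In case (ii), $C$ is injective on the range of $B$. So all delays equal one, $\Gamma$ depends only on $w_1$, and $\operatorname{rank}C\Gamma=\operatorname{rank}\Gamma$. When $l\ge r$, generic $(B,C)$ satisfy (i) if $n\ge r$, and (ii) if $n<r$. ∎

## 3 Main Results

We first derive the exact stabilizability condition. We then compare linear with nonlinear controllers, and finally examine plants that violate (R).

### 3.1 The Exact Stabilizability Condition

Consider the following LMI in the symmetric matrix $\Xi=\begin{bmatrix}Q&Y^\top\\Y&U\end{bmatrix}$, where $Q$ is $n\times n$ and $U$ is $m\times m$:
$$
\Xi\ge0,\qquad Q>[A\ \ B]\,\Xi\,[A\ \ B]^\top+\sum_{\tau}A^{\tau-1}B\,(\Pi_\tau\circ U)\,B^\top (A^{\tau-1})^\top . \tag{7}
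$$
The last sum equals $\sum_jD_jUD_j^\top$.

**Theorem 1.** *Under Assumptions 1 and 2, consider these statements.*

*(a) The LMI (7) is feasible.*

*(b) Some finite-dimensional periodic controller is robustly stabilizing.*

*(c) Some causal controller is mean-square stabilizing for Gaussian noise.*

*(d) For Gaussian noise, $x(0)=0$, $\nu=0$ and i.i.d. $d(k)\sim N(0,I)$, some causal controller achieves $\sup_k\|x(k)\|<\infty$.*

*For every plant, (b) implies (c) and (d), and each of (c) and (d) implies (a). If (R) holds, all four statements are equivalent.*

*Proof.* Statements (c) and (d) follow from (b) by (3).

**Necessity of (7).** In case (c), let $x(0)$ be uniform on $\{\sqrt n\,e_1,\dots,\sqrt n\,e_n\}$, independently of the noise. Then $\mathbb E\,x(0)x(0)^\top=I$ and $\|x(k)\|\to0$. Let $\Sigma_d$ be the covariance of $d(k)$, which is $0$ in case (c) and $I$ in case (d).

The variables $\xi_j(t)$ are independent standard Gaussians. Let $\mathcal F_k$ be generated by $x(0)$, the seed, the $d(t)$ with $t<k$, and the $\xi_j(t)$ with $t+\kappa_j\le k$. By (5), (6) and induction, $\bar x(k)$, $y(k)$ and $u(k)$ are $\mathcal F_k$-measurable. The variables $\xi_j(t)$ in (6) are independent of $\mathcal F_k$. Hence $\bar x(k)=\mathbb E[x(k)\mid\mathcal F_k]$ and $\|\bar x(k)\|\le\|x(k)\|$.

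Let $\Xi(k)$ be the second moment matrix of $(\bar x(k),u(k))$, with diagonal blocks $Q(k)$ and $U(k)$. The variables $\xi_j(k+1-\kappa_j)$ and $d(k)$ are independent of each other and of $\mathcal F_k$. So (5) gives
$$
Q(k+1)=[A\ \ B]\,\Xi(k)\,[A\ \ B]^\top+\sum_jD_jU(k+1-\kappa_j)D_j^\top+\Sigma_d . \tag{8}
$$
Put $\Xi=\sum_{k<T}\Xi(k)\ge0$ and sum (8) over $0\le k<T$. We obtain
$$
Q-[A\ \ B]\,\Xi\,[A\ \ B]^\top-\sum_jD_jUD_j^\top
=Q(0)+T\Sigma_d-Q(T)-\sum_j\sum_{T-\kappa_j<t<T}D_jU(t)D_j^\top .
$$
By (8), $D_jU(t)D_j^\top\le Q(t+\kappa_j)$. The right side is therefore at least
$$
Q(0)+T\Sigma_d-(1+rn)\sup_{k\ge T}\|x(k)\|^2\,I .
$$
In both cases this is positive definite for large $T$. Thus (7) is feasible.

**Sufficiency of (7) under (R).** Take a solution of (7). Then $Q>0$. Put $F=YQ^{-1}$ and $A_F=A+BF$. Since $U\ge FQF^\top$,
$$
A_FQA_F^\top+\sum_jD_jFQF^\top D_j^\top<Q. \tag{9}
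$$
We need two lemmas. The first treats the ideal loop $u=F\bar x$.

**Lemma 2.** *Let $x^\circ(0)$ be $\mathcal G_0$-measurable, and let*
$$
x^\circ(k+1)=A_Fx^\circ(k)+\sum_jD_jFx^\circ(k+1-\kappa_j)\,\xi_j(k+1-\kappa_j). \tag{10}
$$
*There are $c_0$ and $\mu<1$, the same for all noises obeying (2), such that $\|x^\circ(k)\|\le c_0\mu^k\|x^\circ(0)\|$.*

*Proof.* Group the noise terms by the time at which they were generated:
$$
x^\circ(k)=A_F^kx^\circ(0)+\sum_{t=0}^{k-1}\ \sum_{j:\,t+\kappa_j\le k}G_{k-t,j}\,x^\circ(t)\,\xi_j(t),\qquad G_{s,j}=A_F^{s-\kappa_j}D_jF .
$$
The inner sum is a $\mathcal G_t$-measurable matrix times $\xi(t)$. These inner sums are thus orthogonal to each other and to the first term. The conditional covariance of $\xi(t)$ is at most $I$, so $Z(k)=\mathbb E\,x^\circ(k)x^\circ(k)^\top$ satisfies
$$
Z(k)\le A_F^kZ(0)(A_F^k)^\top+\sum_j\sum_{t\le k-\kappa_j}G_{k-t,j}Z(t)G_{k-t,j}^\top .
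$$
The same relation holds with equality for the sequence defined by $V(0)=Z(0)$ and
$$
V(k+1)=A_FV(k)A_F^\top+\sum_jD_jFV(k+1-\kappa_j)F^\top D_j^\top .
$$
Induction gives $Z(k)\le V(k)$. By (9), we can choose $\mu\in(0,1)$ with
$$
\mu^{-2}A_FQA_F^\top+\sum_j\mu^{-2\kappa_j}D_jFQF^\top D_j^\top\le Q .
$$
A second induction gives $V(k)\le\mu^{2k}\|x^\circ(0)\|^2Q/\lambda_{\min}(Q)$. ∎

The second lemma shows that an arbitrarily small pilot keeps the noise decodable, with a uniform bound on the decoder. The pilot must be chosen online, although a single measurement mixes controls from several different times. We normalize $|u^*|=1$.

**Lemma 3.** *Assume (R) and fix $\epsilon\in(0,1]$. Let $a(0),a(1),\dots\in\mathbb R^m$ be arbitrary vectors with $|a(t)|\le1$, and put $g(t)=\epsilon u^*$ for $t<0$. There is a measurable rule that chooses $s(t)\in(0,\epsilon]$ from $a(t),g(t-1),\dots,g(t-n+1)$ with the following property. Let*
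$$
g(t)=a(t)+s(t)u^*,\qquad \Gamma_k=\Gamma(g(k-1),\dots,g(k-n)).
$$
*For each $k\ge1$ there is a matrix $J_k$, a measurable function of $g(k-1),\dots,g(k-n)$, such that*
$$
(I-J_kC)\Gamma_k=0,\qquad |J_k|\le c_\epsilon .
$$
*The constant $c_\epsilon$ depends neither on $k$ nor on the sequence $a$.*

*Proof.* Choose a set $S$ of $q$ indices for which the vectors $CD_ju^*$, $j\in S$, are independent. Choose $W$ with $W[CD_ju^*]_{j\in S}=I$. Let $\Gamma_k^S$ consist of the columns of $\Gamma_k$ indexed by $S$, and let $M_k=WC\Gamma_k^S$, with rows and columns indexed by $S$.

Put $S_\tau=\{j\in S:\kappa_j\ge\tau\}$. Let $\phi_\tau(k)$ be the principal minor of $M_k$ on $S_\tau$, with an empty minor equal to $1$. It depends only on the $g(t)$ with $t\le k-\tau$. With $\gamma=\epsilon/(2q+2)$, we choose $s(t)$ so that
$$
|\phi_\tau(t+\tau)|\ge\gamma^{|S_\tau|},\qquad \tau=1,\dots,n+1. \tag{11}
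$$
For $t=-1$ the submatrices equal $\epsilon I$, so (11) holds.

Suppose that (11) holds at time $t-1$, and fix $\tau\le n$. If $\kappa_j=\tau$, column $j$ of $M_{t+\tau}$ is $WCD_ja(t)+s(t)e_j$. The columns with $\kappa_j>\tau$ are already fixed. Hence $\phi_\tau(t+\tau)$ is a polynomial in $s(t)$ of degree $|S_\tau|-|S_{\tau+1}|$. Its leading coefficient is $\phi_{\tau+1}(t+\tau)$, which has modulus at least $\gamma^{|S_{\tau+1}|}$ by (11) at time $t-1$.

These $n$ polynomials have $q$ complex roots in total. The $q+1$ open discs of radius $\gamma$ centred at $i\epsilon/(q+1)$, $i=1,\dots,q+1$, are disjoint. Let $s(t)$ be the smallest centre whose disc contains no root. Factoring each polynomial then gives (11) at time $t$.

Taking $\tau=1$ gives $|\det M_k|\ge\gamma^q$. Since $|g(t)|\le2$, Cramer's rule bounds $J_k=\Gamma_k^SM_k^{-1}W$ uniformly. We have $(I-J_kC)\Gamma_k^S=0$. Finally, $\Gamma_k^S$ has rank $q$, which is the largest possible rank of $\Gamma_k$. So the two matrices have the same range, and $(I-J_kC)\Gamma_k=0$. ∎

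*The controller.* Its period is $n+N$, where $N\ge n$ and $\epsilon$ will be fixed below. Within a period we label time by $k=-n,\dots,N-1$. Nothing is carried over from one period to the next.

For $k<0$, apply $u(k)=0$. With $O$ the observability matrix of $(A,C)$, set
$$
\hat x(0)=A^nO^+\big[y(-n)^\top,\dots,y(-1)^\top\big]^\top .
$$
For $0\le k<N$, let $a(k)=F\hat x(k)/|F\hat x(k)|$, or $a(k)=0$ if $F\hat x(k)=0$. Take $s(k)$, $g(k)$ and $J_{k+1}$ from Lemma 3, and set
$$
\begin{aligned}
u(k)&=|F\hat x(k)|\,g(k)=F\hat x(k)+s(k)\,|F\hat x(k)|\,u^*,\\
\hat x(k+1)&=(I-J_{k+1}C)\big(A\hat x(k)+Bu(k)\big)+J_{k+1}\,y(k+1).
\end{aligned} \tag{12}
$$

*Analysis of one period.* Let $\delta$ be the largest value of $\|d(t)\|+\|\nu(t)\|$ in the period. Below, $c$ denotes constants independent of $N$ and $\epsilon$, and $c_N$ denotes constants independent of $\epsilon$. The constants $c_{N,\epsilon}$ may depend on both. None depends on the noise law.

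Start (5) and (10) at local time $0$ from $x(0)$, and put $\tilde x=\bar x-\hat x$. Observability gives $\|\tilde x(0)\|\le c\delta$. Each $u(t)$ is a scalar multiple of $g(t)$, so the noise term in (5) lies in the range of $\Gamma_{k+1}$. Also $y=C\bar x+\nu$ by Lemma 1. Therefore
$$
\tilde x(k+1)=(I-J_{k+1}C)\big(A\tilde x(k)+d(k)\big)-J_{k+1}\nu(k+1). \tag{13}
$$
The multiplicative noise has cancelled. Since $|J_k|\le c_\epsilon$ surely, we get $\|\tilde x(k)\|\le c_{N,\epsilon}\delta$ for $0\le k<N$.

Write $u=F\bar x+\pi$. By (12),
$$
\|\pi(k)\|\le\epsilon|F|\,\|\bar x(k)\|+c_{N,\epsilon}\delta,\qquad \|u(k)\|\le2|F|\,\|\bar x(k)\|+c_{N,\epsilon}\delta. \tag{14}
$$
Together with (4) and (5), this gives $\|\bar x(k+1)\|\le c\max_{t\le k}\|\bar x(t)\|+c_{N,\epsilon}\delta$. Hence
$$
\|\bar x(k)\|\le c_N\|x(0)\|+c_{N,\epsilon}\delta,\qquad 0\le k\le N. \tag{15}
$$

The difference $\bar x-x^\circ$ starts at zero and obeys (10) with the added term
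$$
B\pi(k)+\sum_jD_j\pi(k+1-\kappa_j)\,\xi_j(k+1-\kappa_j)+d(k).
$$
By (4), (14) and (15), this term has norm at most $c_N\epsilon\|x(0)\|+c_{N,\epsilon}\delta$. Applying (4) at each of the $N$ steps gives a bound of the same form for $\|\bar x(k)-x^\circ(k)\|$. Now (6), (14) and Lemma 2 yield
$$
\|x(N)\|\le c\max_{N-n<t\le N}\|\bar x(t)\|+c_{N,\epsilon}\delta\le(c\mu^N+c_N\epsilon)\|x(0)\|+c_{N,\epsilon}\delta .
$$

During the silent steps, $\|x(0)\|\le c\|x(-n)\|+c\delta$. We first choose $N$ large and then $\epsilon$ small. Using also (6), (14) and (15), we obtain a constant $c'$ such that
$$
\|x(N)\|\le\tfrac12\|x(-n)\|+c'\delta,\qquad \|x(k)\|+\|u(k)\|\le c'\big(\|x(-n)\|+\delta\big)\quad(-n\le k<N). \tag{16}
$$
Iterating (16) over the periods proves (3). ∎

The output matrix enters (7) only through the delays $\tau_i$. Under (R), nonminimum phase zeros therefore impose no limit on stabilizability. They can make the recursion (13) unstable, but this recursion runs for only $N$ steps and is then reset. The price is the constant in (3), which may be very large.

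In the following cases the pilot is unnecessary.

**Corollary 1.** *Suppose that one of the following holds.*

*(i) The vectors $h_i$ of the channels with $\Pi_{ii}>0$ are independent, and $\Pi_{ii'}=0$ whenever $\tau_i\ne\tau_{i'}$.*

*(ii) $\operatorname{rank}CB=\operatorname{rank}B$.*

*Then (R) holds, and the controller in Theorem 1(b) can be taken linear.*

*Proof.* Proposition 1 gives (R). In case (i), let $\Gamma_0$ have the columns $A^{\tau_i-1}b_i$ of the channels with $\Pi_{ii}>0$. Each $\ell_j$ is supported on those of them that have delay $\kappa_j$. In case (ii), let $\Gamma_0=B$. In both cases the range of every $D_j$ lies in the range of $\Gamma_0$, and $C$ is injective on that range. So $J=\Gamma_0(C\Gamma_0)^+$ satisfies $(I-JC)D_j=0$ for all $j$. Use (12) with this constant gain and $s\equiv0$. Then (13) holds, and the proof goes through with $\epsilon=0$. ∎

With one unstable pole, the LMI has a closed form.

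**Corollary 2.** *Let $\Pi>0$. Suppose that $A$ has exactly one eigenvalue $p$ with $|p|\ge1$, counted with multiplicity. Let $f^\top A=pf^\top$ and $\beta=B^\top f\ne0$. Put $\Psi=\sum_\tau p^{2(\tau-1)}\Pi_\tau$, and let $\Psi_\beta$ be its principal submatrix on the channels with $\beta_i\neq0$. Then (7) is feasible if and only if*
$$
p^2-1<\mathbf 1^\top\Psi_\beta^{-1}\mathbf 1. \tag{17}
$$

*Proof.* Suppose that (7) holds. Evaluate its quadratic form at $f$, and use $U\ge(f^\top Qf)\,vv^\top$ with $v=Yf/(f^\top Qf)$. This gives
$$
(p+\beta^\top v)^2+(\beta\circ v)^\top\Psi(\beta\circ v)<1. \tag{18}
$$
The minimum of the left side over $v$ is $p^2/(1+\mathbf 1^\top\Psi_\beta^{-1}\mathbf 1)$. Hence (18) is solvable exactly when (17) holds.

Conversely, let $v$ solve (18) and put $F=vf^\top$. The matrix $A_F$ is Schur stable, since its eigenvalues are $p+\beta^\top v$ and the stable eigenvalues of $A$. Let $Q$ solve
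$$
Q=A_FQA_F^\top+\sum_jD_jvv^\top D_j^\top+\epsilon I .
$$
By (18), $f^\top Qf<1$ for small $\epsilon>0$. Then $FQF^\top\le vv^\top$, and (9) follows. So (7) holds with $Y=FQ$ and $U=FQF^\top$. ∎

### 3.2 Linear Versus Nonlinear Controllers

If all channels share one noise, the vector $B\Delta u$ has a direction that the controller knows. A nonlinear controller can therefore recover it from a single measurement. A linear controller is governed by second moments, in which this vector may have full rank. The next theorem measures the resulting loss.

**Theorem 2.** *(i) Let $\Pi\ge\sigma^2\mathbf 1\mathbf 1^\top$ with $0<\sigma^2\le n$. If a linear causal controller is mean-square stabilizing for Gaussian noise, then*
$$
|\det A|^2<\mathrm e\,(n/\sigma^2)^l. \tag{19}
$$

*(ii) Let $A=\operatorname{diag}(p_1,\dots,p_n)$ with distinct $p_i\in[2,3]$, and let $B=I$, $C=\mathbf 1^\top$, $\Pi=\sigma^2\mathbf 1\mathbf 1^\top$. A robustly stabilizing controller exists if and only if*
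$$
\sigma^2\big(\max_ip_i^2-1\big)<1 .
$$
*A linear causal controller can be mean-square stabilizing for Gaussian noise only if $\sigma^2\prod_ip_i^2<\mathrm e\,n$.*

*Proof.* (i) We may assume $\det A\neq0$. Take $d=\nu=0$ and $x(0)\sim N(0,I)$. By linearity, $\|x(k)\|\to0$. Write $\langle v\rangle=\mathbb E\,vv^\top$.

Let $\mathcal Y_k$ be the linear span in $L^2$ of the coordinates of $y(0),\dots,y(k)$. In this proof, $\hat x(k)$ denotes the orthogonal projection of $x(k)$ on $\mathcal Y_k$, and $\tilde x=x-\hat x$. With $\omega=n/\sigma^2\ge1$, define
$$
\Phi(k)=\langle\hat x(k)\rangle+\omega\langle\tilde x(k)\rangle .
$$
Then $\Phi(0)\ge I$ and $\Phi(k)\le\omega\langle x(k)\rangle\to0$.

The coordinates of $u(k)$ belong to $\mathcal Y_k$. The vector $B\Delta(k)u(k)$ is orthogonal to $x(k)$ and to $\mathcal Y_k$. By the Schur product theorem, its second moment satisfies $B(\Pi\circ\langle u\rangle)B^\top\ge\sigma^2\langle Bu\rangle$. So the projection of $x(k+1)$ on $\mathcal Y_k$ is $A\hat x+Bu$, and the residual has a second moment
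$$
P\ge A\langle\tilde x\rangle A^\top+\sigma^2\langle Bu\rangle .
$$
Put $\Phi^-=\langle A\hat x+Bu\rangle+\omega P$. For real $a,b$ we have $(a+b)^2+nb^2\ge\frac n{n+1}a^2$. Applying this in every direction gives
$$
\Phi^-\ge\tfrac n{n+1}\,A\,\Phi(k)A^\top .
$$

Passing from $\mathcal Y_k$ to $\mathcal Y_{k+1}$ adds at most $l$ dimensions. It therefore transfers a matrix $R$, of rank at most $l$ and with $0\le R\le P$, from the residual to the projection. Thus
$$
\Phi(k+1)=\Phi^--(\omega-1)R,\qquad R\le\Phi^-/\omega .
$$
If $\Phi(k)>0$, then $\Phi^->0$. Relative to $\Phi^-$, the matrix $\Phi(k+1)$ has at most $l$ eigenvalues different from $1$, and each is at least $1/\omega$. Hence $\Phi(k+1)>0$ and
$$
\det\Phi(k+1)\ge\omega^{-l}(1+1/n)^{-n}|\det A|^2\det\Phi(k).
$$
Since $\det\Phi(k)\to0$, the factor on the right is less than one. This proves (19).

(ii) Assumption 1 holds, and so does (R), because $r=1$. Here $D_1=\sigma I$. With $Q=I$ and $F=-A/(1+\sigma^2)$, inequality (9) reads $\frac{\sigma^2}{1+\sigma^2}A^2<I$, which is the stated condition. Conversely, the derivation of (18) with $f=e_i$ shows that (7) requires $(p_i+v_i)^2+\sigma^2v_i^2<1$ for some $v_i$. This forces $\sigma^2(p_i^2-1)<1$. Theorem 1 now gives the first claim.

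The second claim follows from (i) with $l=1$ when $\sigma^2\le n$. If $\sigma^2>n$, applying (i) with the value $n$ would give $4^n<\mathrm e$, which is false. ∎

The separation also occurs for nonsingular covariances. Fix the controller (12) designed for $\Pi$, and let the noise obey (2) with the bound $\Pi+\epsilon'I$. Write $\eta=\eta'+\eta''$ with $\eta'=\Pi(\Pi+\epsilon'I)^{-1}\eta$. The two parts have conditional covariances at most $\Pi$ and $\epsilon'I$. The second part acts as a disturbance $d$ of norm at most $|B|\sqrt{\epsilon'}\,\|u(k)\|$. For small $\epsilon'$, (16) then still gives a contraction over each period. The bound (19) continues to apply to $\Pi+\epsilon'I$.

### 3.3 Plants That Violate the Rank Condition

When (R) fails, the part of the noise that can be decoded depends on which actuators are used. Choosing them is a combinatorial problem.

**Theorem 3.** *Consider rational data satisfying Assumption 1, with $\Pi=\sigma^2I$, all delays equal to one, a single unstable eigenvalue, and (7) feasible. It is NP-hard to distinguish the following two cases.*

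*(Yes) A static output feedback is mean-square stabilizing for every noise obeying Assumption 2.*

*(No) No causal controller is mean-square stabilizing for Gaussian noise.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [17, Problem LO4]. An instance has $n_0$ variables and $m_0$ clauses, each consisting of three unnegated variables. It asks for an assignment that makes exactly one variable true in every clause.

Let $G$ have the $m=2n_0+m_0$ columns $G_i\in\mathbb R^{n_0}$ given by $\pm e_v$ for each variable $v$, and by $-(e_a+e_b+e_c)$ for each clause $\{a,b,c\}$. Put
$$
s_0=n_0+m_0,\qquad p=3m,\qquad \sigma^2=\frac{s_0-1/2}{p^2-1}.
$$
The plant has state $(\zeta,y_1,y_2)$ and output $(y_1,y_2)$. With $w=\Delta u$, its equations are
$$
\zeta(k+1)=p\zeta(k)+\mathbf 1^\top(u(k)+w(k)),\quad y_1(k+1)=G(u(k)+w(k)),\quad y_2(k+1)=\zeta(k).
$$
It is observable, all its delays equal one, and its only nonzero eigenvalue is $p$. By Corollary 2, (7) is feasible, because $\sigma^2(p^2-1)<m$.

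**Satisfiable instances.** Encode a satisfying assignment as $\theta\in\{\pm1\}^{n_0}$, with $+1$ for true. The set $S=\{i:G_i^\top\theta=1\}$ has $s_0$ elements. Let $\mathbf 1_S$ be its indicator vector, and apply
$$
u=-\frac p{s_0+\sigma^2}\,\big(py_2+\theta^\top y_1\big)\mathbf 1_S .
$$
The vector $u+w$ is supported on $S$, so $\theta^\top G(u+w)=\mathbf 1^\top(u+w)$. For $k\ge1$ this gives $py_2(k)+\theta^\top y_1(k)=\zeta(k)$. Consequently
$$
\zeta(k+1)=p\,\frac{\sigma^2-\mathbf 1_S^\top\eta(k)}{s_0+\sigma^2}\,\zeta(k),\qquad \|\zeta(k+1)\|^2\le\frac{p^2\sigma^2}{s_0+\sigma^2}\,\|\zeta(k)\|^2 .
$$
The last factor is less than one. So $\zeta$ tends to zero in mean square, and with it $y_1$ and $y_2$.

**Unsatisfiable instances.** We first show that for every $\theta\in\mathbb R^{n_0}$,
$$
\sum_{i=1}^m\frac1{1+(p^2-1)(1-G_i^\top\theta)^2}\le s_0-\frac12=\sigma^2(p^2-1). \tag{20}
$$
Call $i$ *good* if $|1-G_i^\top\theta|<1/2$. At most one of the two columns $\pm e_v$ is good. If $s_0$ indices were good, each $\theta_v$ would be within $1/2$ of a sign $\bar\theta_v$, and every clause column would be good. The even integer $1+\bar\theta_a+\bar\theta_b+\bar\theta_c$ would then have modulus less than $2$, and would be zero for every clause. This is a satisfying assignment, a contradiction. So at most $s_0-1$ indices are good. Each good index contributes at most $1$, and each other index at most $4/(p^2+3)\le1/(2m)$. This proves (20).

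Now take any causal controller, Gaussian noise, and the initial state $(1,0,0)$. Let $\mathcal G_k$ be generated by the seed and $\eta(0),\dots,\eta(k-1)$. Put $\mathcal H_0=\mathcal G_0$, and let $\mathcal H_{k+1}$ be generated by $\mathcal G_k$ and $Gw(k)$. Then $\mathcal H_k\subset\mathcal G_k\subset\mathcal H_{k+1}$, and $u(k)$ is $\mathcal H_k$-measurable.

Write $\mathbf 1^\top w(k)=w'(k)+w''(k)$ with $w'(k)=\mathbb E[\mathbf 1^\top w(k)\mid\mathcal H_{k+1}]$. Given $\mathcal G_k$, the vector $w(k)$ is Gaussian with mean zero and covariance $\sigma^2\operatorname{diag}(u_i(k)^2)$. Hence $w'(k)=\theta^\top Gw(k)$ for a $\mathcal G_k$-measurable $\theta$. By the Cauchy–Schwarz inequality and (20),
$$
\mathbb E\big[w'^2+p^2w''^2\mid\mathcal G_k\big]=\sigma^2\sum_iu_i^2\big(1+(p^2-1)(1-G_i^\top\theta)^2\big)\ge\frac{(\mathbf 1^\top u)^2}{p^2-1}. \tag{21}
$$

Let $\bar\zeta(k)=\zeta(k)-w''(k-1)$, with $w''(-1)=0$. This variable is $\mathcal H_k$-measurable, and
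$$
\bar\zeta(k+1)=\big(p\bar\zeta(k)+\mathbf 1^\top u(k)\big)+p\,w''(k-1)+w'(k)
$$
is a sum of three orthogonal terms. Define $V(k)=\|\bar\zeta(k)\|^2+p^2\|w''(k-1)\|^2$. For real $a,b$ we have $(pa+b)^2+b^2/(p^2-1)\ge a^2$. With (21), this gives $V(k+1)\ge V(k)$. Therefore $p^2\|\zeta(k)\|^2\ge V(k)\ge V(0)=1$ for all $k$, and the controller is not stabilizing. ∎

The unsatisfiable instances show that (7) alone is not sufficient. The theorem also gives NP-hardness for every class of controllers that contains the static gains, including LTI controllers of arbitrary order.

## 4 Illustrative Examples

**Example 1 (a fast channel that does no control).** Let
$$
P(z)=\operatorname{diag}\Big(\frac1z,\ \frac1{z^{\tau-1}(z-p)}\Big),\qquad |p|>1,\quad\tau\ge2 .
$$
Let the two noises have positive variances $\sigma_1^2,\sigma_2^2$ and correlation coefficient $\varrho\in(-1,1)$. The delays are $1$ and $\tau$, and (R) holds. By Theorem 1 and Corollary 2, the plant is stabilizable if and only if
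$$
\sigma_2^2(p^2-1)\big[\varrho^2+(1-\varrho^2)\,p^{2(\tau-1)}\big]<1 .
$$
The first channel has no influence on the unstable mode. Yet a pilot sent through it reveals the fraction $\varrho^2$ of the second channel's noise variance early. As $|\varrho|\to1$, the penalty for the delay disappears.

**Example 2 (a zero close to a pole).** Let $P(z)=(z-s_1)/(z(z-p_1))$, with distinct real $s_1,p_1$ of modulus greater than one. With noise variance $\sigma^2$, LTI controllers stabilize this plant exactly when [6]
$$
\sigma^2(p_1^2-1)\,\frac{(s_1p_1-1)^2}{(s_1-p_1)^2}<1 .
$$
By Theorem 1 and Corollary 2, the limit over all causal controllers is $\sigma^2(p_1^2-1)<1$, however close $s_1$ is to $p_1$. By Corollary 1, a linear periodic controller attains it.

**Example 3 (common fading and one sensor).** Take the plant of Theorem 2(ii), and $u^*=e_1$. When $u(k)\ne0$, the observer in (12) becomes
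$$
\hat x(k+1)=A\hat x(k)+\frac{y(k+1)-\mathbf 1^\top A\hat x(k)}{\mathbf 1^\top u(k)}\,u(k).
$$
Without additive disturbances, the quotient is exactly the realized channel gain. The pilot keeps its denominator away from zero relative to $|u(k)|$. This controller handles any $\sigma^2<1/8$ at every order $n$, with $N$ and $\epsilon$ chosen accordingly. Linear controllers require $\sigma^2<\mathrm e\,n\,4^{-n}$, which is below $3\times10^{-5}$ for $n=10$.

## 5 Conclusion

For observable, strictly proper plants with spatially correlated input noise, the LMI (7) is necessary for mean-square stabilization by any causal output feedback. Under the rank condition (R) it is sufficient, uniformly over the noise laws and with finite gain from additive disturbances. The limit then depends on the output only through the channel delays. Attaining it can require a nonlinear controller, because linear controllers cannot fully use the information that correlation provides. Outside (R) we have no characterization, and the decision problem is NP-hard. Multiplicative sensor noise, and the smallest disturbance gain achievable near the limit, are not treated here.
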